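# A Short Convergence Proof for the Expected Cost of Online Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guan, Tao, Luo, and Yuan showed that the expected cost converges almost surely under their online nonnegative matrix factorization algorithm (OR-NMF). Their proof combines a quasi-martingale theorem, a Donsker-type estimate, and a lemma on slowly varying series, and it assumes a uniform lower bound on the Hessians of the surrogate costs. In this paper, we give a short proof that needs none of these. As in the original proof, the samples are i.i.d. and bounded and the subproblems are solved exactly. The argument rests on one deterministic inequality, the law of large numbers for martingales with bounded increments, and dominated convergence for conditional expectations. Neither the coefficients nor the bases need to be unique.**

***Index Terms*— Almost sure convergence, nonnegative matrix factorization (NMF), online NMF.**

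## I. Introduction

Nonnegative matrix factorization (NMF) [1] approximates nonnegative samples by nonnegative combinations of a few basis vectors. When the samples arrive in a stream, the bases must be learned online. The OR-NMF algorithm of Guan *et al.* [2] encodes each new sample with the current bases and then refits the bases to all stored samples and coefficients. Its main guarantee [2, Theorem 1] is that the expected cost of the bases converges almost surely. The proof treats bounded i.i.d. samples and exact updates.

That proof follows the scheme of Mairal *et al.* [3], whose most compact version known to us is [4, Proposition 3.3]. The scheme passes from a surrogate cost to the empirical cost and then to the expected cost. It has four ingredients: 1) a uniform bound from empirical process theory; 2) the quasi-martingale convergence theorem; 3) an $O(1/t)$ bound on the steps, obtained by assuming strong convexity; and 4) a lemma that turns summability and slow variation into convergence.

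In this paper, we work with the expected cost directly. We show that, from any starting time, it never exceeds its own running average by more than a small error. The error involves only finitely many scalar martingales, because the surrogates are quadratic polynomials. Hence a low value reached late in the run is unlikely to be exceeded by much in the limit, and this forces convergence. The proof keeps the bounded i.i.d. samples and exact updates of [2] and drops its strong convexity assumption.

Section II contains the whole proof. Section III gives two extensions, Section IV credits earlier work, and Section V marks the scope of the theorem with two examples.

## II. Online RSA-NMF

Let $\mathrm P$ be a probability distribution on $\mathbb R_+^m$, and let $\mathbf C$ be the compact convex set of matrices in $\mathbb R_+^{m\times r}$ whose columns sum to one. With $\|\cdot\|$ the Euclidean norm, the loss and the expected cost are

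$$l(v,W)=\min_{h\in\mathbb R_+^r}\tfrac12\|v-Wh\|^2,\qquad f(W)=E_{v\sim \mathrm P}\,l(v,W).$$

### A. Algorithm

OR-NMF starts from any $W_0\in\mathbb R_+^{m\times r}$. At step $t\ge1$, it draws $v_t$ from $\mathrm P$ and computes

$$h_t\in\arg\min_{h\in\mathbb R_+^r}\tfrac12\|v_t-W_{t-1}h\|^2,\qquad W_t\in\arg\min_{W\in\mathbf C}Q_t(W) \tag{1}$$

where

$$q_i(W)=\tfrac12\|v_i-Wh_i\|^2,\qquad Q_t=q_1+\dots+q_t .$$

The surrogate cost of [2] is $g_t=Q_t/t$. Ties may be broken in any way that does not look into the future. Formally, there is a filtration $(\mathcal F_t)$ such that $(v_t,h_t,W_t)$ is $\mathcal F_t$-measurable and $v_{t+1}$ is independent of $\mathcal F_t$. We write $E_t=E[\,\cdot\mid\mathcal F_t]$.

We keep two conventions from the proof in [2].

*1) Exact Updates:* In practice, $W_t$ is approximated by robust stochastic approximation (RSA). The proof in [2] takes it to be an exact minimizer (see the line after (13) there), and so do we. The stopping rule of the inner solver is analyzed neither there nor here.

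*2) Bounded Samples:* The proof in [2] takes $l$ to be bounded (see the line before (15) there). For $m\ge2$, this forces the samples to be bounded: if every column of $W$ is the $j$th unit vector, then $2l(v,W)$ is the squared norm of $v$ with its $j$th entry removed. For $m=1$, the set $\mathbf C$ is a point and there is nothing to prove.

### B. Convergence Analysis

We use two textbook facts.

*Fact 1:* Let $(S_n,\mathcal G_n)$ be a real martingale with $S_0=0$ and increments bounded by $c$. Then $E[\,|S_n|\mid\mathcal G_0]\le c\sqrt n$, and $S_n/n\to0$ almost surely.

Indeed, the increments are orthogonal, so $E[S_n^2\mid\mathcal G_0]\le c^2n$. Hence $\sum_j(S_{j^2}/j^2)^2<\infty$ almost surely, and $S_n$ moves by only $O(j)$ between $j^2$ and $(j+1)^2$.

*Fact 2 (dominated convergence for conditional expectations [5, Sec. 4.6]):* If $Y_t$ are uniformly bounded random variables and $Y_t\to Y$ almost surely, then $E_tY_t\to E[Y\mid\mathcal F_\infty]$ almost surely, where $\mathcal F_\infty=\sigma(\bigcup_t\mathcal F_t)$.

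*Theorem 1:* Let the samples be i.i.d. with $\|v_t\|\le R$. Under (1), $f(W_t)$ converges almost surely.

*Proof:* Below, $K$ denotes constants that depend only on $m$, $r$, and $R$. Put

$$l_i=q_i(W_{i-1})=l(v_i,W_{i-1}),\qquad L=\limsup_{t\to\infty}f(W_t).$$

Comparison with $h=0$ shows that $l_i$ and $L$ lie in $[0,R^2/2]$. For $i\ge2$ we have $W_{i-1}\in\mathbf C$, so $\|h_i\|_1=\|W_{i-1}h_i\|_1\le2\sqrt mR$. Thus $q_i$ is a quadratic polynomial in the entries of $W$ with coefficients bounded by $K$.

For $i\ge2$, let $\bar q_i$ be the polynomial obtained by averaging $q_i$ over the conditional law of $(v_i,h_i)$ given $\mathcal F_{i-1}$. Since $q_i\ge l(v_i,\cdot)$, with equality at $W_{i-1}$, we have

$$\bar q_i\ge f\ \text{ on }\mathbf C,\qquad E_{i-1}l_i=f(W_{i-1}). \tag{2}$$

The proof has three steps: 1) a deterministic inequality; 2) a bound on $L$ by the average of $k$ consecutive costs; and 3) a bound on that average by its first term.

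**Step 1.** For all $t,n\ge1$,

$$\sum_{i=t+1}^{t+n}q_i(W_{t+n})+\frac14\sum_{i=1}^{t}\|(W_{t+n}-W_t)h_i\|^2\le\sum_{i=t+1}^{t+n}l_i. \tag{3}$$

To see this, sum the inequalities $Q_i(W_i)\le Q_i(W_{i-1})=Q_{i-1}(W_{i-1})+l_i$. With $W=W_{t+n}$, this gives

$$\sum_{i=t+1}^{t+n}q_i(W)+Q_t(W)-Q_t(W_t)\le\sum_{i=t+1}^{t+n}l_i .$$

Then (3) follows from the parallelogram law and the minimality of $W_t$:

$$\frac14\sum_{i=1}^t\|(W-W_t)h_i\|^2=Q_t(W)+Q_t(W_t)-2Q_t\Big(\frac{W+W_t}2\Big)\le Q_t(W)-Q_t(W_t).$$

**Step 2.** Fix $t\ge1$, and define the running average and the random polynomial

$$a_n=\frac1n\sum_{j=0}^{n-1}f(W_{t+j}),\qquad M_n=\sum_{i=t+1}^{t+n}\big(\bar q_i-q_i+l_i-f(W_{i-1})\big).$$

By (2), and by (3) with its second sum dropped,

$$nf(W_{t+n})\le\sum_{i=t+1}^{t+n}\bar q_i(W_{t+n})\le na_n+M_n(W_{t+n}).$$

Let $n\varepsilon_n$ be the sum of the absolute values of the coefficients of $M_n$. The entries of $W_{t+n}$ lie in $[0,1]$, so

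$$f(W_{t+n})\le a_n+\varepsilon_n,\qquad a_{n+1}-a_n=\frac{f(W_{t+n})-a_n}{n+1}\le\frac{\varepsilon_n}{n+1}. \tag{4}$$

Each coefficient of $M_n$ is a martingale for $(\mathcal F_{t+n})_{n\ge0}$ with increments bounded by $K$. By Fact 1, $E_t\varepsilon_n\le K/\sqrt n$ and $\varepsilon_n\to0$ almost surely. Therefore (4) gives, for every $k\ge1$,

$$L\le\limsup_{n\to\infty}a_n\le a_k+\sum_{n\ge k}\frac{\varepsilon_n}{n+1},$$

and hence

$$E_tL\le E_ta_k+\frac K{\sqrt k}. \tag{5}$$

**Step 3.** Fix $k$. By (3) with its first sum dropped, the differences $W_{t+j}-W_t$ for $0\le j<k$ lie in

$$\mathbf D_t=\Big\{D\in\mathbf C-\mathbf C:\ \sum_{i=1}^t\|Dh_i\|^2\le2kR^2\Big\}.$$

Put $\rho_t=\max_{D\in\mathbf D_t}\|Dh_{t+1}\|\le K$. This is measurable, being an upper semicontinuous function of $h_1,\dots,h_{t+1}$.

We claim that $\rho_t\to0$ on every sample path. Choose maximizers $D_t$, and a subsequence along which $\rho_t$ tends to its upper limit and $D_t$ tends to some $D$. The sets $\mathbf D_t$ are compact and decreasing, so $D$ lies in all of them and $\sum_{i=1}^\infty\|Dh_i\|^2<\infty$. Along the subsequence,

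$$\rho_t\le\|(D_t-D)h_{t+1}\|+\|Dh_{t+1}\|\to0,$$

which proves the claim.

For every $D\in\mathbf D_t$, expanding the square gives

$$q_{t+1}(W_t+D)\le l_{t+1}+R\rho_t+\tfrac12\rho_t^2\le l_{t+1}+K\rho_t .$$

Both $W_t$ and $\mathbf D_t$ are determined by $\mathcal F_t$. Averaging over the conditional law of $(v_{t+1},h_{t+1})$ and using (2), we get

$$f(W_t+D)\le\bar q_{t+1}(W_t+D)\le f(W_t)+KE_t\rho_t$$

for all $D\in\mathbf D_t$ simultaneously. In particular, $a_k\le f(W_t)+KE_t\rho_t$, and (5) yields

$$f(W_t)\ge E_t[L-K\rho_t]-\frac K{\sqrt k}.$$

Let $t\to\infty$. Since $L$ is $\mathcal F_\infty$-measurable, Fact 2 gives $\liminf_tf(W_t)\ge L-K/\sqrt k$ almost surely. Letting $k\to\infty$ shows that $f(W_t)\to L$. ■

The proof in [2] also shows that $g_t(W_t)$ has the same limit, and we recover this as well. By (2) and (3) with $t=1$,

$$f(W_{n+1})-\frac1n\sum_{i=2}^{n+1}(\bar q_i-q_i)(W_{n+1})\le\frac1n\sum_{i=2}^{n+1}q_i(W_{n+1})\le\frac1n\sum_{i=2}^{n+1}l_i .$$

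Both outer terms tend to $L$ by Theorem 1 and Fact 1. Since $q_1$ is bounded on $\mathbf C$, we obtain $g_t(W_t)\to L$ almost surely.

## III. Convergence for OR-NMF Extensions

This section adapts the proof to variants of (1). The samples remain i.i.d. and bounded, and the bases remain in $\mathbf C$.

### A. Inexact Basis Updates

Theorem 1 still holds if we only require

$$Q_t(W_t)\le\min_{\mathbf C}Q_t+\eta_t,$$

where the $\eta_t\ge0$ are deterministic and nonincreasing and $\sum_t\eta_t/t<\infty$. For example, it suffices to minimize $g_t$ to accuracy $t^{-1-\gamma}$ for some $\gamma>0$.

In Step 1, the right side of (3) gains $2\eta_t+\sum_{i=t+1}^{t+n}\eta_i$, which is at most $b_n=3\sum_{i=1}^n\eta_i$. In Step 2, $\varepsilon_n$ gains $b_n/n$, which tends to zero. Thus (5) gains the tail from $n=k$ of the convergent series

$$\sum_{n\ge1}\frac{b_n}{n(n+1)}=3\sum_{i\ge1}\frac{\eta_i}i.$$

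This tail does not depend on $t$ and vanishes as $k\to\infty$. In Step 3, we replace $2kR^2$ by $2kR^2+4b_k$.

### B. Mini-Batch and Regularized NMF

Apart from (2) and the minimality of $W_t$, the proof uses only the form

$$q_i(W)=\tfrac12\|V_i-WH_i\|_F^2+c_i,$$

where the matrices $V_i,H_i$ and the scalars $c_i\ge0$ are uniformly bounded for $i\ge2$. One reads $\|DH_i\|_F$ for $\|Dh_i\|$ and enlarges $R$ and $K$ as needed.

Theorem 1 therefore holds for chunks of a fixed number of samples, with the samples and their coefficients as the columns of $V_i$ and $H_i$. It also holds when $\lambda\|h\|_1+\frac\beta2\|h\|^2+\frac\alpha2\|W\|_F^2$, with $\lambda,\beta,\alpha\ge0$, is added to the squared error in $l$ and in both subproblems. In that case we take

$$V_i=[v_i,\ 0],\qquad H_i=[h_i,\ \sqrt\alpha\, I],\qquad c_i=\lambda\|h_i\|_1+\tfrac\beta2\|h_i\|^2 .$$

Comparison with $h=0$ bounds $h_i$ as before.

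## IV. Related Works

This section reviews the closest earlier proofs and the sources of the ideas used above.

### A. Online Matrix Factorization

Mairal *et al.* [3] analyzed online dictionary learning with quasi-martingales and empirical processes, and Guan *et al.* [2] adapted that analysis to OR-NMF. Lyu *et al.* [6] extended it to Markovian samples. Table I shows what replaces each ingredient of [2] and [3].

TABLE I
COMPARISON OF THE PROOFS

| Task | Proofs in [2], [3] | This paper |
|---|---|---|
| Costs tracked | Surrogate, empirical, expected | Expected |
| Uniformity in $W$ | Donsker-type estimate | Finitely many coefficients |
| Stability | $O(1/t)$ steps, from an assumed Hessian bound | $\rho_t\to0$, by compactness |
| Passage to the limit | Quasi-martingale theorem, series lemma, uniform law of large numbers | Facts 1 and 2 |

Under the Hessian bound $\sum_{i\le t}h_ih_i^T\succeq\kappa tI$, $\kappa>0$, assumed in [2] and [3], our proof is shorter still. Every $D\in\mathbf D_t$ then satisfies $\|D\|_F^2\le2kR^2/(\kappa t)$, so $\rho_t\to0$ is immediate.

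### B. Stochastic Majorization-Minimization

Mairal [4] and Razaviyayn *et al.* [7] treated general strongly convex surrogates. Lyu [8] allowed weaker convexity by adding a proximal term or a shrinking search radius to the update. These works cover surrogates that are not quadratic. Like [3], they also prove stationarity under smoothness assumptions, which Theorem 1 does not address. They do not apply as stated to the unmodified recursion (1) with singular Hessians.

### C. Sufficient Statistics

The description of the surrogate by finitely many statistics underlies the implementation in [3] and the online EM algorithm of Cappé and Moulines [9]. Dieuleveut *et al.* [10] developed this view for linearly parameterized surrogates with unique minimizers, and the majorization in (2) is part of their framework. We use it in Step 2 to avoid empirical process theory.

### D. Follow the Leader

The telescoping sum in Step 1 is the be-the-leader argument of online learning [11], applied to a window of time. The claim $\rho_t\to0$ is a qualitative relative of the elliptical potential bounds used in least squares [12]. The contribution of this paper is to combine these ideas with a running average restarted at an arbitrary time. We have not found this argument, or Theorem 1 without a Hessian bound, in the literature.

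## V. Examples

### A. The Hessian Bound Can Fail

Suppose that the last entry of every sample is zero and that the last column of $W_0$ is $(0,\dots,0,1)^T$. As long as that column is kept, the last entry of $h_t$ is zero. Then $Q_t$ does not depend on the last column, so (1) allows it to be kept forever. In such a run, $\sum_{i\le t}h_ih_i^T$ is singular for every $t$. Hence the Hessian bound does not follow from the hypotheses of Theorem 1.

### B. The Limit Need Not Be a Local Minimum

The abstract of [2] speaks of convergence to a local optimum. Its Theorem 1 asserts only convergence of the cost, and the stronger statement is false for (1).

Let $m=2$ and $r=1$, and let $\mathrm P$ be uniform on $\{(1,0)^T,(0,2)^T\}$. For $W=(w,1-w)^T$,

$$f(W)=\frac14+\frac34\cdot\frac{w^2}{w^2+(1-w)^2},$$

which is strictly increasing on $[0,1]$. Start from $W_0=(p,1-p)^T$ with $0<p\le1/2$. With probability $1/2$ we have $v_1=(1,0)^T$, and then $h_1=p/(p^2+(1-p)^2)\in(0,1]$. The function

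$$2q_1(W)=(1-wh_1)^2+(1-w)^2h_1^2$$

is strictly decreasing on $[0,1]$, so $W_1=(1,0)^T$. At this basis, the next sample contributes either $(1-w)^2$ or a constant to the surrogate. By induction, $W_t=(1,0)^T$ for all $t\ge1$, and this is the unique maximizer of $f$.

## VI. Conclusion

This paper gave a short proof that the expected cost converges almost surely under OR-NMF with bounded i.i.d. samples and exact updates. One deterministic inequality bounds the cost by its running average and also limits its rise over a fixed number of steps. The proof needs no quasi-martingales, no empirical process theory, and no lower bound on the Hessians. It extends to sufficiently accurate inexact basis updates, to mini-batches, and to $l_1$ and $l_2$ regularization.
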